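\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\rl}{\rho_{\rm lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{The price of linear control in uncertain multi-inventory networks:\\ a gap theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ buffers is fed by bounded flows and drained by an unknown
demand in a centrally symmetric convex set. We ask how much more capacity a
linear controller needs, if it may never saturate, than a saturated one. For
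symmetric flow bounds we prove a gap theorem. Let the demand sets be the linear
images of the unit ball of a Banach space $Y$. If $Y$ has an equivalent
uniformly convex norm, the worst-case factor is $O((\log n)^{1-\alpha})$ for
some $\alpha>0$. Otherwise it is $\Theta(\log n)$. For $Y=\ell_p$ with $p$
fixed it is $\Theta((\log n)^{\max\{1/p,1-1/p\}})$. We also settle two further
cases with ellipsoidal demands. When many products share the arcs, the factor
is $\Theta(\log n)$. With one product and arbitrary flow bounds, the factor by
which the ellipsoid must be shrunk is $\Theta(\sqrt n)$ in the worst case.
\end{abstract}

\section{Introduction}

We study the multi-inventory system $\dot x=Bu-w$ on a network, with flows $u$
in a box and an unknown demand $w$ in a symmetric convex set. Bauso, Giarr\'e
and Pesenti~\cite{BGP} stabilize it by saturating a feedback $-kHx$ with
$BH=I$. They single out ellipsoidal demands with box constraints as open, and
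give sufficient Linear Matrix Inequality (LMI) conditions. Saturated linear
feedback is now known to work under the strict form of the obvious feasibility
condition~\cite{BRU,BBGP}. We determine what is lost by keeping the feedback
linear. For ellipsoids this is also the conservatism of the natural LMI test.

The main results are the following.
\begin{itemize}
\item \emph{A gap theorem} (symmetric bounds, Theorems~\ref{th:uc}
and~\ref{th:gap}). For the linear images of a fixed unit ball, the worst-case
loss is either of order $\log n$ or at most of order $(\log n)^{1-\alpha}$.
Intermediate rates such as $\log n/\log\log n$ never occur. The second
alternative holds exactly when the ball is equivalent to a uniformly convex one.
\item \emph{All $\ell_p$ balls} (symmetric bounds, Theorem~\ref{th:lp}). The
exponent of $\log n$ is $\max\{1/p,1-1/p\}$. For $1<p<2$ it exceeds $1/2$,
although these balls have the same power type of convexity as ellipsoids.
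\item \emph{Many products} (symmetric bounds, Theorem~\ref{th:multi}). With
order $n$ products, ellipsoids lose a factor $\Theta(\log n)$, as much as
arbitrary demand sets.
\item \emph{Arbitrary bounds} (Theorem~\ref{th:dir}). In the polytopic case
of~\cite{BGP} on a network, the loss is $\Theta(\sqrt n)$.
\end{itemize}

Right inverses of $B$ also describe the achievable average flows
in~\cite{BBP}. For symmetric bounds, the loss $O(\log n)$ for all demand sets
follows from R\"acke's oblivious routing~\cite{R}; see~\cite{SER} for a recent
electrical version. For general matrices, the known guarantees for affine
policies~\cite{BG} and for linear relaxations of zonotope
containment~\cite{KSA} are polynomial in the size of the problem. The
obstruction for ellipsoids has a classical analogue in Kislyakov's work on
Sobolev embeddings~\cite{Kis}.

Our starting point is the entropy method of Gurel-Gurevich, Nachmias and
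Sachdeva~\cite{GNS}. Together with interpolation it quickly gives the upper
bound for $\ell_p$. Interpolation with Hilbert space does not reach all
uniformly convex spaces~\cite{Sph,Hol}, so the gap theorem needs another
argument. Within one time scale we use randomized prediction, in the spirit
of~\cite{BDR}. Across scales we condition on a few random samples, as in
correlation rounding~\cite{RT}, and we control gradients by entropy as
in~\cite{BDKY}. The lower bounds build on the analysis of diamond graphs
in~\cite{DKO,OR}.

Section~\ref{sec:pf} states the problem and Section~\ref{sec:nsc} gives the
stability conditions. Sections~\ref{sec:up} and~\ref{sec:low} contain the upper
and lower bounds for symmetric constraints. Section~\ref{sec:dir} treats
arbitrary bounds, and Section~\ref{sec:c} concludes.

\section{Problem Formulation}\label{sec:pf}

Take a connected graph with nodes $V=\{0,\dots,n\}$, $n\ge2$, and $m$ oriented
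arcs. Node $0$ is the exterior, and $B$ is the incidence matrix without row
$0$. The buffer levels obey
\begin{equation}\label{eq:sys}
\dot x=Bu-w,\qquad u\in\U=\{u:u^-\le u\le u^+\},\qquad w\in\W,
\end{equation}
where $\W=-\W\ne\{0\}$ is compact and convex. An \emph{affine policy} is a pair
$(u^0,H)$ with $Bu^0=0$ and $BH=I$. It \emph{serves} $\W$ if
$u^0+H\W\subset\U$.

The constraints are \emph{symmetric} if $u^+=-u^-=c>0$. Then we may take
$u^0=0$, and we define the loads
\[
\rho(\W)=\min\{\gamma:\W\subset\gamma B\U\},\qquad
\rl(\W)=\min\{\gamma:H\W\subset\gamma\U\text{ for some }H\text{ with }BH=I\}.
\]
For a real Banach space $Y$, let $\Gamma_Y(n)$ be the supremum of $\rl/\rho$
over all networks with at most $n$ buffers, all capacities $c$, and all sets
$\W$ that are closures of images of the unit ball of $Y$ under bounded linear
maps. Ellipsoids correspond to $Y=\ell_2$.

\begin{problem}
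Find the growth of $\Gamma_Y(n)$. For ellipsoidal demands, find also the loss
with several products, and the loss with arbitrary bounds.
\end{problem}

\begin{example}\label{ex:dia}
The diamond network $G_0$ is a single arc. The network $G_{k+1}$ has two
parallel \emph{branches}, each made of two copies of $G_k$ in series. All
capacities are $1$, and one terminal is the exterior. For $K\ge1$, $G_K$ has
$4^K$ arcs and at most $4^K$ nodes. We name a branch by its midpoint $v$, call
its two copies $G'_v,G''_v$, and say that it has height $k$ if these are copies
of $G_k$. The flow $\chi_v$ equals $1$ on $G'_v$, $-1$ on $G''_v$ and $0$
elsewhere.
\end{example}

Throughout, $C$ denotes a constant that may change from line to line and may
depend on $Y$, but not on the network or the demand set.

\section{Stability necessary and sufficient conditions}\label{sec:nsc}

Bounded levels under all constant demands require $\W\subset B\U$. The next
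lemma recalls why $\rho$ governs saturated feedback and $\rl$ governs linear
feedback. Part (i) is from~\cite{BRU,BBGP}.

\begin{lemma}\label{lem:ctrl}
(i) If $\W\subset{\rm int}\,B\U$, the feedback $u={\rm sat}(-kB^Tx)$ gives
$\limsup_{t\to\infty}|x(t)|=O(1/k)$.

(ii) If $(u^0,H)$ serves $\W$ and $x(0)\in\W/k$, the feedback $u=u^0-kHx$ keeps
$x\in\W/k$ and $u\in\U$.

(iii) Suppose that a linear time invariant controller, possibly dynamic and
with a constant offset, makes the closed loop asymptotically stable and keeps
$u\in\U$ for every constant $w\in\W$. Then some affine policy serves $\W$.
\end{lemma}

\begin{proof}
(i) Componentwise, $x^TB\,{\rm sat}(-kB^Tx)\le\min_{u\in\U}x^TBu+O(1/k)$. So
$\frac{d}{dt}|x|^2\le-\delta|x|+O(1/k)$ for some $\delta>0$.
(ii) The closed loop is $\dot x=-kx-w$.
(iii) The steady state control is an affine function $u^0+Hw$ of $w$, and
$B(u^0+Hw)=w$.
\end{proof}

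Let $E$ be the span of $\W$, normed so that $\W$ is its unit ball. When $\W$
comes from $Y$, the space $E$ is a quotient of $Y$ and $E^*$ is a subspace of
$Y^*$. For a function $\phi$ on $V$, let $\nabla_e\phi$ be its value at the
head of $e$ minus its value at the tail. Let $a_v\in E^*$ be the $v$th
coordinate functional for $v\ge1$, and $a_0=-\sum_{v\ge1}a_v$. For
$\phi:V\to\R$ and $f:V\to E$ put
\[
a(\phi)=\sum_v\phi(v)a_v,\qquad \ip af=\sum_v\ip{a_v}{f(v)}.
\]
Comparing support functions, $\rho\le1$ if and only if
\begin{equation}\label{eq:cut}
\|a(\phi)\|\le\sum_ec_e|\nabla_e\phi|\qquad\text{for all }\phi.
\end{equation}
By decomposition into level sets, it is enough to check indicator functions.

The rows of a right inverse $H$, restricted to $E$, form a family
$h_e\in E^*$ with $\sum_e(\nabla_e\phi)h_e=a(\phi)$ for all $\phi$. We call
such a family a \emph{linear flow}. Every linear flow arises in this way. By
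the Hahn--Banach theorem,
\begin{equation}\label{eq:dual}
\rl=\min_h\max_e\frac{\|h_e\|}{c_e}
=\max\Big\{\ip af:\ \sum_ec_e\|\nabla_ef\|\le1\Big\}.
\end{equation}

\section{Symmetric constraints: upper bounds}\label{sec:up}

\subsection{Reduction to a random walk}

A \emph{normalized instance of size $N$}, with $N\ge3$, consists of a connected
graph with at most $N$ nodes, capacities with $\sum c_e=1$, vectors
$a_v\in E^*$ satisfying~\eqref{eq:cut}, and a map $f:V\to E$ with
$\|\nabla_ef\|\le1$ on every arc.

\begin{lemma}\label{lem:red}
There is $N=O(n^5)$ with the following property. If $\ip af\le\Gamma$ for all
normalized instances of size $N$ with values in $E$, then $\rl\le C\Gamma\rho$.
\end{lemma}

\begin{proof}
Let $\rho=1$, put $\nu=n+1$, and merge parallel arcs. Fix $f$, put
$d(v,v')=\|f(v)-f(v')\|$, and let $\ell_e=\|\nabla_ef\|$. For $R>0$ let $d_R$
be the shortest path pseudometric obtained by giving length zero to all pairs
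with $d\le R/\nu$. Then $d-R\le d_R\le d$. Let $g_R(v)$ be the mean of $f$
under the probability $\mu^v$ proportional to $\exp(-d_R(v,\cdot)/R)$, and put
\[
\theta_R(v)=R\frac{\partial}{\partial R}\ln\sum_{v'}\exp(-d(v,v')/R).
\]
We have $0\le\theta_R\le\nu$, $\int_0^\infty\theta_R(v)\,dR/R\le\ln\nu$, and
$\sum_{v'}\mu^v(v')d(v,v')\le3R\theta_R(v)$.

Let $e$ join $v$ and $v'$. If $\ell_e\le R$, the ratio $\mu^{v'}/\mu^v$ lies
between $\exp(-2\ell_e/R)$ and $\exp(2\ell_e/R)$, so
$\|\nabla_eg_R\|\le C\ell_e\theta_R(v)$. If $\ell_e>R$, then
$\|\nabla_e(g_R-f)\|\le3\ell_e(\theta_R(v)+\theta_R(v'))$.

Take $R_i=\nu^{i+\xi}$ for $i\in\mathbb Z$, with $\xi$ uniform in $[0,1]$, so
that $\E\sum_i\theta_{R_i}(v)\le1$. The functions $f_i=g_{R_i}-g_{R_{i+1}}$ add
up to $f$ minus a constant. By the two estimates above, for some $\xi$,
\[
\sum_i\sum_ec_e\|\nabla_ef_i\|\le C\sum_ec_e\ell_e.
\]
Put $\delta_i=R_i/\nu$. Then $\|f_i\|\le6\nu^3\delta_i$, and $\nabla_ef_i=0$
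when $\ell_e\le\delta_i$. Contract these arcs, adding up the vectors $a_v$.
Subdivide every other arc into $1+\lfloor\|\nabla_ef_i\|/\delta_i\rfloor$ arcs
of capacity $c_e$, with $a_v=0$ at the new nodes, and interpolate $f_i$
linearly. Both operations preserve~\eqref{eq:cut}, and rescaling gives a
normalized instance of size $O(n^5)$. Hence
\[
\ip a{f_i}\le\Gamma\sum_{e:\,\ell_e>\delta_i}c_e(\|\nabla_ef_i\|+\delta_i).
\]
Sum over $i$, using $\sum_{i:\,\delta_i<\ell_e}\delta_i\le2\ell_e$, and
apply~\eqref{eq:dual}.
\end{proof}

For the rest of this section fix a normalized instance, and put $\Lambda=\ln N$
and $\omega=\nabla f$. Consider the walk $e_0,X_0,e_1,X_1,\dots$ in which $e_0$
has law $c$, $X_i$ is a uniform endpoint of $e_i$, and $e_{i+1}$ is an arc at
$X_i$ chosen with probability proportional to its capacity. Each $X_i$ has the
same law $\pi$. Norms and adjoints refer to $\pi$ on nodes and to $c$ on arcs.

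Let $Q\phi(e)$ be the mean of $\phi$ over the endpoints of $e$. The transition
operator of $X_i$ is $P=Q^*Q=I-\frac14\nabla^*\nabla$, and $0\preceq P\preceq I$.
Let $p_t^v(v')=p_t^{v'}(v)$ be the density of $P^t$ with respect to $\pi$.
Define the score and its second moments by
\[
\sigma_t(e,v)=\frac{\nabla_ep_t^v}{Qp_t^v(e)},\qquad
J_t=\E\sigma_t^2,\quad J_t(v)=\E[\sigma_t^2\mid X_t=v],\quad
J_t^e=\E[\sigma_t^2\mid e_0=e],
\]
where $0/0=0$ and $\sigma_t$ alone means $\sigma_t(e_0,X_t)$. Then
$|\sigma_t|\le2$ and
\begin{equation}\label{eq:score}
\nabla_eP^t\phi=\E[\sigma_t\phi(X_t)\mid e_0=e],\qquad
P^t\nabla^*\omega(v)=\E[\sigma_t\omega(e_0)\mid X_t=v].
\end{equation}
Since $\sigma_{t+1}=\E[\sigma_t\mid e_0,X_{t+1}]$, both $J_t^e$ and $J_t$ are
nonincreasing in $t$.

For $\phi\ge0$, apply Pinsker's inequality on each arc and then Jensen's
inequality. This gives
\begin{equation}\label{eq:ent}
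\sum_ec_e\frac{(\nabla_e\phi)^2}{Q\phi(e)}
\le8\sum_v\pi_v\big(\phi\ln\phi-P\phi\ln P\phi\big)(v).
\end{equation}
Let $\mathcal E(t)=\sum_{v,v'}\pi_v\pi_{v'}p_t^v(v')\ln p_t^v(v')$ be the mutual
information of $X_0$ and $X_t$. By~\eqref{eq:ent},
$J_t\le8(\mathcal E(t)-\mathcal E(t+1))$, and so $\sum_tJ_t\le8\Lambda$.
Finally put $a^t(v)=a(p_t^v)$. By~\eqref{eq:cut} and Cauchy--Schwarz,
\begin{equation}\label{eq:at}
\|a^t(v)\|^2\le J_t(v),\qquad \ip a{P^tg}=\sum_v\pi_v\ip{a^t(v)}{g(v)}.
\end{equation}

\begin{theorem}\label{th:int}
For every $Y$ we have $\Gamma_Y(n)\le C\ln n$. For $1\le p\le\infty$ we have
$\Gamma_{\ell_p}(n)\le C(\ln n)^{\max\{1/p,1-1/p\}}$.
\end{theorem}

\begin{proof}
Write $\ip af=\frac14\sum_{t\ge0}\ip a{P^t\nabla^*\omega}$ and split each power
of $P$ into two nearly equal parts. By~\eqref{eq:at},
\[
\ip af\le C\sqrt\Lambda\,\Big(\sum_t\|P^t\nabla^*\omega\|_2^2\Big)^{1/2}.
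\]
Consider the linear map $\omega\mapsto(P^t\nabla^*\omega)_t$ on arbitrary arc
fields, from $L_\infty$ to $\ell_2(L_2)$. With values in any real or complex
normed space its norm is at most $\sqrt{8\Lambda}$, by~\eqref{eq:score}. With
values in a Hilbert space its norm is at most $2$, by the spectral theorem.
Complex interpolation gives $C\Lambda^{|1/2-1/p|}$ with values in $\ell_p$.
This bound passes to quotients of $\ell_p$ by lifting each $\omega(e)$. Now
apply Lemma~\ref{lem:red}.
\end{proof}

\subsection{Uniformly convex demands: one time scale}

Assume now that $Y$ has an equivalent uniformly convex norm, that is, $Y$ is
superreflexive. Then so is $Y^*$. By Pisier's theorem~\cite{Pis}, each of them
has an equivalent norm with
\[
\Big|\frac{y+y'}2\Big|^q+C^{-1}|y-y'|^q\le\frac{|y|^q+|y'|^q}2
\]
for some $q\ge2$. This property passes to subspaces and quotients. We use two
consequences, with a common exponent $q$.

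\smallskip\noindent\textbf{(P1)} Every martingale $(M_i)$ in the unit ball of
$E$ satisfies $\sum_i\E\|M_i-M_{i-1}\|^q\le C$; see~\cite{Pis}.

\smallskip\noindent\textbf{(P2)} An unknown $z$ in the unit ball of $E^*$ can
be predicted with few mistakes. Keep a closed convex set, initially the unit
ball, and predict its point $\hat z$ of least norm $|\cdot|$. A query $y\in E$
with $\|y\|\le1$ receives one of three answers: $\ip{z-\hat z}y\ge\delta$,
$\ip{z-\hat z}y\le-\delta$, or neither. The first two are \emph{mistakes},
after which the set is cut by the corresponding half-space. The midpoint of the
old and new predictions lies in the old set, so each mistake increases
$|\hat z|^q$ by at least $\delta^q/C$. There are thus at most $C\delta^{-q}$
mistakes. If untruthful answers empty the set, we predict $0$ from then on.

\smallskip
Put $D_t=(P^t-P^{3t})f$ and $\mathcal J_t(v)=tJ_t(v)+\sum_{s=t}^{3t-1}J_s(v)$.
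By~\eqref{eq:score}, $\|D_t\|\le C\sqrt{t\mathcal J_t}$ in any norm. The next
lemma improves this where $\mathcal J_t$ is large.

\begin{lemma}\label{lem:one}
For $t\ge1$ and $0<\delta\le1$ there is $\psi:V\to[0,\infty)$ with
$\|\psi\|_4\le1$ such that
\[
\|D_t(v)\|\le C\sqrt t\,\big(\delta\sqrt{\mathcal J_t(v)}+\delta^{-q}\psi(v)\big)
\qquad\text{for all }v.
\]
\end{lemma}

\begin{proof}
Since $\|D_t\|\le Ct$, we may assume $t>\delta^{-2q}$. Let $s_i=1$ if $X_i$ is
the head of $e_i$, and $s_i=-1$ otherwise. Write $\E_v$ for expectation given
$X_{3t}=v$. Under $\E_v$, the conditional mean of $s_i$ given the walk up to
$e_i$ is $\frac12\sigma_{3t-i}(e_i,v)$. Hence, by~\eqref{eq:score},
\[
D_t(v)=\tfrac12\,\E_v\sum_{i=1}^{2t}s_i\omega(e_i).
\]
Independently of the walk, mark each time $i\le2t$ with probability
$\delta^{-2q}/t$, and let $R$ be the number of marks. Query the predictor
of~(P2) with $\omega(e_i)$ at the marked times. For each of the $3^R$ answer
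strings $b$, let $z_i^b$ be the prediction held just before time $i$. Put
\[
\Xi=\max_b\Big|\sum_is_i\ip{z_i^b}{\omega(e_i)}\Big|.
\]
Given the marks, and without conditioning on $X_{3t}$, each sum is a martingale
with increments at most $1$. Azuma's inequality and a union bound give
$\E\Xi^4\le Ct^2\E(1+R)^2\le Ct^2\delta^{-4q}$. So
$\E_v\Xi\le C\sqrt t\,\delta^{-q}\psi(v)$ with $\|\psi\|_4\le1$.

Fix $v$ and a unit functional $z$ norming $D_t(v)$. Let $z_i$ be the
predictions under truthful answers, and $r_i=\ip{z-z_i}{\omega(e_i)}$. Fix the
walk. Whether $|r_i|\ge\delta$ is independent of the mark at time $i$, and at
most $C\delta^{-q}$ such times are marked. So their expected number is at most
$C\delta^qt$, and $\E_v\sum r_i^2\le C\delta^2t$. Since $r_i$ depends only on
the marks and on the walk up to $e_i$,
\[
\E_v\sum_is_ir_i=\tfrac12\E_v\sum_i\sigma_{3t-i}(e_i,v)r_i
\le C\delta\sqrt{t\mathcal J_t(v)}.
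\]
Finally, $2\|D_t(v)\|\le\E_v\sum_is_ir_i+\E_v\Xi$.
\end{proof}

\subsection{Uniformly convex demands: many time scales}

Let $K=\lceil2\log_2N\rceil$. For $0\le j\le K$ put
\[
\eta_j=1+\mathcal E(\lfloor2^{j-1}\rfloor)-\mathcal E(2^{j+1}),\qquad
b_j=2^{j/2}\|P^{2^j}\nabla^*\omega\|_1.
\]
Then $\sum_j\eta_j\le C\Lambda$ and $b_j^2\le2^jJ_{2^j}\le C\eta_j$. Choose unit
functionals $\zeta_j(v)$ norming $P^{2^j}\nabla^*\omega(v)$, and put
$\xi_j=2^{j/2}\nabla P^{2^j}\zeta_j$. Then $b_j=\E\ip{\xi_j(e_0)}{\omega(e_0)}$.

We want a power saving on the trivial bound $\sum b_j\le C\Lambda$. The next
lemma gives cancellation when $\omega$ is replaced by a function of a message
about $e_0$, provided that the walk forgets little of the message over the
scales involved. It holds in every norm.

\begin{lemma}\label{lem:msg}
Let $S$ be a finitely valued random variable that is independent of the walk
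given $e_0$, and let $I(t)$ be the mutual information of $S$ and $X_t$. Let
$y_S$ be a function of $S$ with values in the unit ball of $E$. If
$2\le L\le k\le K-L$, then
\[
\E\sum_{j=k}^{k+L-1}\ip{\xi_j(e_0)}{y_S}
\le C\sqrt L\,(\eta_{k-1}+\bar\eta)+CL^6\,\mathcal I,
\]
where $\bar\eta=\frac1L\sum_{j=k}^{k+L-1}\eta_{j-1}$ and
$\mathcal I=I(2^{k-L})-I(2^{k+2L+2})$.
\end{lemma}

\begin{proof}
Sums over $j$ run from $k$ to $k+L-1$. Put $\tau_0=2^{k-L}$, $\tau=2^{k-1}$ and
$T=2^{k+2L}$. For each value $s$ of $S$ define the scalar functions
\[
\zeta_j^s=\ip{\zeta_j}{y_s},\qquad g_s=\sum_j2^{j/2}P^{2^j-\tau}\zeta_j^s.
\]
The quantity to be bounded is $\E\nabla_{e_0}P^\tau g_S$. Write $\Var_v$ for
variance when $X_0=v$, and put
$F_s(v)=\tau^{-1}\Var_v\,g_s(X_{\tau-\tau_0})$.

\emph{Step 1: a slowly varying version of the posterior.}
Let $\mu_t^s(v)=\Pr(S=s\mid X_t=v)$. By reversibility, $\mu_t^s=P^t\mu_0^s$.
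Among the $T$ times $t=2t'-\tau_0$ with $T\le t'<2T$, choose one with
$I(t)-I(t+1)\le\mathcal I/T$. Put $w_s=\sqrt{\mu_t^s}$. Then $\sum_sw_s^2=1$,
and~\eqref{eq:ent} gives
\begin{equation}\label{eq:w}
\sum_s\|\nabla w_s\|_2^2\le C\mathcal I/T.
\end{equation}
By Pinsker's inequality,
$\E\sum_s|\mu_{\tau_0}^s(X_{\tau_0})-\mu_{t'}^s(X_{t'})|\le\sqrt{2\mathcal I}$.
Conditioning on $X_{\tau_0}$, we obtain
\begin{equation}\label{eq:tv}
\sum_s\|\mu_{\tau_0}^s-w_s^2\|_1\le\sqrt{2\mathcal I}.
\end{equation}

\emph{Step 2: orthogonality of the scales.}
Put $\tilde g_s=\sum_j2^{j/2}P^{2^j-\tau}(w_s\zeta_j^s)$. We have
$2^j-\tau\ge2^{j-1}$, and $\sum_j2^j(1-\lambda)\lambda^{2^j}\le C$ for
$0\le\lambda\le1$. So the spectral theorem gives
\[
\sum_s\|\nabla\tilde g_s\|_2^2\le C\sum_s\sum_j\|w_s\zeta_j^s\|_2^2\le CL.
\]
We also use $\E(\phi(X_i)-\phi(X_0))^2\le i\|\nabla\phi\|_2^2$ for scalar
$\phi$. Since $|\zeta_j^s|\le1$, this and~\eqref{eq:w} give
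\[
\sum_s\|w_sg_s-\tilde g_s\|_2^2\le C4^{k+L}\mathcal I/T\le C\tau\mathcal I.
\]
Write $X=X_0$ and $X'=X_{\tau-\tau_0}$. Omitting the index $s$,
\begin{align*}
w(X)\big(g(X')-g(X)\big)={}&\tilde g(X')-\tilde g(X)
+(wg-\tilde g)(X')-(wg-\tilde g)(X)\\
&+\big(w(X)-w(X')\big)g(X').
\end{align*}
Square, take expectations and sum over $s$. For the last term use
$|g_s|^2\le C2^{k+L}$ and~\eqref{eq:w}. The result is
$\sum_s\sum_v\pi_vw_s(v)^2F_s(v)\le C(L+\mathcal I)$. With~\eqref{eq:tv} this
gives
\begin{equation}\label{eq:trunc}
\E\min\{F_S(X_{\tau_0}),L^3\}\le C(L+\mathcal I+L^3\sqrt{\mathcal I}).
\end{equation}

\emph{Step 3: removing the truncation.}
Put $\Theta(e)=\big(\sum_j(2^jJ^e_{2^{j-1}})^{1/2}\big)^2$ and
$M=\E\Theta(e_0)\le CL^2\bar\eta$. By~\eqref{eq:score},
$(\nabla_eP^ig_s)^2\le\Theta(e)$ for all $i\ge0$ and all $s$. Decomposing the
variance along the walk gives
\[
F_s\le\bar F:=\tau^{-1}\sum_{i<\tau}P^iQ^*\Theta.
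\]
The same decomposition gives
\begin{equation}\label{eq:var}
\tau^{-1}\Var\big(g_s(X_\tau)\mid e_0=e\big)\le QP^{\tau_0}F_s(e)+r(e),
\end{equation}
where $r=\tau^{-1}(\Theta+Q\sum_{i<\tau_0}P^iQ^*\Theta)$ has mean at most
$C2^{-L}M$.

Let $\mathcal G=\{e:QP^{\tau_0}\bar F(e)\le L^3\}$. Its complement has
probability at most $M/L^3$. The function
\[
\min\{QP^{\tau_0}\bar F,L^3\}-QP^{\tau_0}\min\{\bar F,L^3\}
\]
is nonnegative, and on $\mathcal G$ it equals $QP^{\tau_0}(\bar F-L^3)_+$. By
Jensen's inequality for $Q^*$, its mean is at most
$\|P^{\tau_0+1}\bar F-\bar F\|_1$. This is at most $C2^{-L}M$, because $\bar F$
is an average over $\tau$ consecutive times. Now
$F_s\le\min\{F_s,L^3\}+(\bar F-L^3)_+$. So \eqref{eq:trunc}
and~\eqref{eq:var} give
\[
Z:=\tau^{-1}\E\big[1_{\mathcal G}(e_0)\Var(g_S(X_\tau)\mid e_0,S)\big]
\le C(L\bar\eta+L^6\mathcal I).
\]

\emph{Step 4.} The score has mean zero given $e_0$. On $\mathcal G$ we
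apply~\eqref{eq:score} and Cauchy--Schwarz, and off $\mathcal G$ we use
$\Theta$. Thus
\[
\E|\nabla_{e_0}P^\tau g_S|\le\sqrt{\tau J_\tau Z}+M/L^{3/2}
\le C\sqrt L\,\eta_{k-1}+Z/\sqrt L+C\sqrt L\,\bar\eta.\qedhere
\]
\end{proof}

We now build messages from samples at coarser scales. By~(P1), a few samples
predict $\omega$ well enough for the next scale.

\begin{lemma}\label{lem:many}
$\sum_{j=0}^Kb_j\le C\Lambda^{1-1/(10q)}$.
\end{lemma}

\begin{proof}
Given $e_0$, and independently for each $j$, draw a node $v_j$ with the
conditional law of $X_{2^j}$. Round $2^{j/2}\sigma_{2^j}(e_0,v_j)$ at random to
an adjacent integer $n_j$, without bias. Then
\[
\xi_j(e_0)=\E[n_j\zeta_j(v_j)\mid e_0],\qquad \E n_j^2\le C\eta_j.
\]
In particular the entropy of $n_j$ is at most $C\eta_j$.

Fix $L\ge2$ and indices $j_1>\dots>j_L$. Let $S_i=(v_{j_l},n_{j_l})_{l\le i}$,
$\omega_i=\E[\omega(e_0)\mid S_i]$ and $\omega_0=0$. Then
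\[
b_{j_i}=\E\ip{n_{j_i}\zeta_{j_i}(v_{j_i})}{\omega_i-\omega_{i-1}}
+\E\ip{\xi_{j_i}(e_0)}{\omega_{i-1}}.
\]
By~(P1), H\"older's inequality and $\eta_j\ge1$, the first terms add up to at
most
\begin{equation}\label{eq:pin}
CL^{1/2-1/q}\Big(\sum_i\eta_{j_i}\Big)^{1/2}\le CL^{-1/q}\sum_i\eta_{j_i}.
\end{equation}

Next we bound the information lost by $S=S_{i-1}$. The pair $(v_j,X_t)$ is
distributed as two positions of the walk $2^j+t+1$ steps apart. So for $t<2^j$
the conditional mutual information satisfies
\[
I(v_j;e_0\mid X_t)\le\mathcal E(2^j)-\mathcal E(2^{j+1})\le\eta_j.
\]
The samples are independent given $e_0$. Hence for $t<2^{j_{i-1}}$,
\begin{equation}\label{eq:lost}
I(0)-I(t)\le I(S;e_0\mid X_t)\le C\sum_{l<i}\eta_{j_l}.
\end{equation}

Now choose the indices at random. Start from an integer $j_1\in[3L^9,K]$. Given
$j_{i-1}$, take $k_i$ uniform in $[j_{i-1}-2L^8,j_{i-1}-L^8)$, and then $j_i$
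uniform in $[k_i,k_i+L)$. Apply Lemma~\ref{lem:msg} with $S=S_{i-1}$,
$y_S=\omega_{i-1}$ and $k=k_i$. The values of $\mathcal I$ telescope in $k_i$,
so by~\eqref{eq:lost} their average is at most $CL^{-7}\sum_{l<i}\eta_{j_l}$.
For $i\ge2$, the average over $k_i,j_i$ of
$\E\ip{\xi_{j_i}(e_0)}{\omega_{i-1}}$ is therefore at most the average of
\begin{equation}\label{eq:second}
CL^{-1/2}(\eta_{k_i-1}+\eta_{j_i-1})+CL^{-2}\sum_{l<i}\eta_{j_l}.
\end{equation}

Add \eqref{eq:pin} and the terms~\eqref{eq:second}, divide by $L$, and sum over
$j_1$. Each index is $j_1$ minus an offset whose law does not depend on $j_1$.
So each $\eta$ sums to at most $C\Lambda$. For a fixed offset, $j_i$ runs
through all of $0,\dots,K$ except at most $3L^9$ values. These values
contribute at most $C\sqrt{L^9\Lambda}$ to $\sum b_j$, since
$b_j^2\le C\eta_j$. Thus
\[
\sum_jb_j\le CL^{-1/q}\Lambda+C\sqrt{L^9\Lambda},
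\]
which also holds if $3L^9>K$. Take $L=\lceil\Lambda^{1/10}\rceil$.
\end{proof}

\begin{theorem}\label{th:uc}
If $Y$ has an equivalent uniformly convex norm, then
$\Gamma_Y(n)\le C(\ln n)^{1-\alpha}$, where $\alpha=1/(10q(2q+3))$ and $q$ is
the exponent in (P1) and (P2).
\end{theorem}

\begin{proof}
Translate $f$ so that $\|f\|\le N$, and write
\[
f=(f-P^2f)+\sum_{j=0}^KP^{2^j}D_{2^j}+P^{2^{K+2}}f.
\]
By~\eqref{eq:at} and $J_t\le\min\{4,8\Lambda/t\}$, the first and last terms
contribute at most $C\sqrt\Lambda$ to $\ip af$.

Let $t=2^j$. Then $\|\mathcal J_t\|_1\le C\eta_j$ and
$\|D_t\|_1\le\sqrt t\,b_j$. By~\eqref{eq:at},
\[
\ip a{P^tD_t}\le t^{-1/2}\sum_v\pi_v\sqrt{\mathcal J_t(v)}\,\|D_t(v)\|.
\]
Put $M=\delta^{-2q-2}$. The nodes with $\mathcal J_t\le M^2$ contribute at most
$Mb_j$. By Lemma~\ref{lem:one} and H\"older's inequality, the others contribute
at most
\[
C\delta\eta_j+C\delta^{-q}\big\|\sqrt{\mathcal J_t}\,1_{\{\mathcal J_t>M^2\}}\big\|_{4/3}
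\le C\delta\eta_j+C\delta^{-q}M^{-1/2}\eta_j^{3/4}\le C\delta\eta_j.
\]
Lemma~\ref{lem:many} now gives
$\ip af\le C\big(\sqrt\Lambda+\delta\Lambda+\delta^{-2q-2}\Lambda^{1-1/(10q)}\big)$.
Take $\delta=\Lambda^{-\alpha}$ and apply Lemma~\ref{lem:red}.
\end{proof}

\section{Symmetric constraints: lower bounds}\label{sec:low}

Any linear map $\phi\mapsto a(\phi)\in Y^*$ that vanishes on constants is the
adjoint of a bounded map $Y\to\R^n$. So it defines an admissible demand set,
and we specify demands in this way.

We first collect some facts about the network $G_K$ of Example~\ref{ex:dia}.
Its flows $\chi_v$ are mutually orthogonal. Each is the gradient of a tent
function, and $\sum_v\sum_e\chi_v(e)^2=K4^K$. Given vectors $z_v$ in a normed
space, put
\begin{equation}\label{eq:dia}
a(\phi)=\sum_v\gamma_v(\phi)z_v,\qquad
\gamma_v(\phi)=\sum_e\chi_v(e)\nabla_e\phi.
\end{equation}

\begin{lemma}\label{lem:dia}
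(i) If $\phi$ is an indicator function that cuts $\kappa$ arcs, and $s>1$, then
\[
\sum_k\Big(\sum_{v\text{ of height }k}|\gamma_v(\phi)|^s\Big)^{1/s}\le C_s\kappa.
\]
(ii) If $d_v$ are linear functionals with $d_v(z_v)=1$ and
$\|\sum_v\chi_v(e)d_v\|\le D$ for all $e$, then every linear flow
for~\eqref{eq:dia} has $\max_e\|h_e\|\ge K/D$.

(iii) Suppose that each copy $G$ carries a functional $y_G$ of norm at most
$1$. Suppose also that for each branch $v$ of $G$,
\[
y_G=\tfrac12(y_{G'_v}+y_{G''_v}),\qquad y_{G'_v}(z_v)=1=-y_{G''_v}(z_v).
\]
Then $\max_e\|h_e\|\ge K/2$.
\end{lemma}

\begin{proof}
(i) At height $k$, $\gamma_v$ is $2^k$ times a second difference of $\phi$, so
$|\gamma_v|\in\{0,2^k,2^{k+1}\}$. Also $\sum_v|\gamma_v|\le\kappa$. Height $k$
thus contributes at most $\kappa^{1/s}2^{(k+1)(1-1/s)}$, and nothing if
$2^k>\kappa$.

(ii) Testing with the tent function of $v$ gives
$\sum_e\chi_v(e)h_e=z_v\sum_e\chi_v(e)^2$. Apply $d_v$ and sum over $v$.

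(iii) Take $d_v=\frac12(y_{G'_v}-y_{G''_v})$. Then
$\sum_v\chi_v(e)d_v=y_e-y_{G_K}$, so $D=2$.
\end{proof}

\begin{theorem}\label{th:lp}
For fixed $1<p<\infty$,
$\Gamma_{\ell_p}(n)=\Theta\big((\log n)^{\max\{1/p,1-1/p\}}\big)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:int}. Let $p'$ be the conjugate exponent.
On $G_K$ take the unit vectors of $\ell_{p'}$ as the $z_v$.
Lemma~\ref{lem:dia} gives $\rho\le C$ and $\rl\ge K^{1-1/p}$.

For the exponent $1/p$, take the cube $\{-1,1\}^d$ with unit capacities, and
let $k=\lceil p'\rceil\le d$. For each $k$-subset $T$ of the coordinates let
$\chi_T$ be their product. Put $a(\phi)=\big(\sum_v\phi(v)\chi_T(v)\big)_T$, in
$L_{p'}$ of the uniform measure on the sets $T$. Let $V_i$ be the sum of
$|\nabla_e\phi|$ over the arcs in direction $i$. The $T$th entry of $a(\phi)$
is at most $\min_{i\in T}V_i$ in absolute value. By Maclaurin's inequality,
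\[
\|a(\phi)\|_{p'}\le\|a(\phi)\|_k
\le\Big(\E_T\prod_{i\in T}V_i\Big)^{1/k}\le\frac1d\sum_iV_i.
\]
So $\rho\le1/d$. A linear flow satisfies $\sum_eh_e(T)\nabla_e\chi_T=2^d$.
Hence $|h_e(T)|$ has average at least $1/k$ over the arcs with direction in
$T$, which are a fraction $k/d$ of all arcs. Averaging $|h_e(T)|^{p'}$ over $e$
and $T$ gives $\rl\ge k^{-1}(k/d)^{1/p'}$. Thus $\rl/\rho\ge(d/k)^{1/p}$.
\end{proof}

The cases $p=1$ and $p=\infty$ are covered by Theorem~\ref{th:gap} below.

Now let several products share the arcs. Demands and flows get one column per
product, and the constraint is $\sum_j|u_{ej}|\le c_e$. A linear policy may
couple the products in any way. The loads $\rho$ and $\rl$ are defined as
before.

\begin{theorem}\label{th:multi}
For any number of products and any demand set, $\rl\le C\rho\ln n$. On $G_K$
with $4^K$ products there is an ellipsoid with $\rl\ge K\rho/18$.
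\end{theorem}

\begin{proof}
Let $H$ be optimal for the one-product demand set $B\U$, and write
$\beta=\rl(B\U)$. Then $\sum_{e'}|(HB)_{ee'}|c_{e'}\le\beta c_e$. Applying $H$
to each product gives
\begin{equation}\label{eq:box}
\rl\le\beta\rho,
\end{equation}
and $\beta\le C\ln n$ by Theorem~\ref{th:int}.

For the lower bound, give a copy $G$ at depth $i$ in $G_K$ the binary address
$(\mu_1,\nu_1,\dots,\mu_i,\nu_i)$. Here $\mu_l$ selects a branch and $\nu_l$
one of its two copies. For $\lambda\in\{0,1\}^K$ define the label
\[
I_G(\lambda)=\{\theta\in\{0,1\}^K:\theta_l=\nu_l+\lambda_l\mu_l\bmod2
\text{ for }l\le i\}.
\]
The labels of the two copies of a branch of $G$ split $I_G(\lambda)$ in halves.
Products are indexed by pairs $(\lambda,\eta)$ in $\{0,1\}^K\times\{0,1\}^K$.
By rescaling, we measure loads in $L_1$ of the uniform measure on products. For
$\xi$ in the Euclidean ball $\E_\lambda\sum_\theta\xi(\lambda,\theta)^2\le1$,
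the demand is $\sum_vB\chi_v\otimes z_v\xi$, where
\[
(z_v\xi)(\lambda,\eta)=\sum_\theta(-1)^{\eta\cdot\theta}
\big(1_{I_{G'_v}(\lambda)}-1_{I_{G''_v}(\lambda)}\big)(\theta)\,\xi(\lambda,\theta).
\]

\emph{Linear policies.} Such a policy gives operators $h_e:\xi\mapsto u_e$,
which form a linear flow for~\eqref{eq:dia}. Its load is $\max_e\|h_e\|$ in the
operator norm. Let $y_G(h)$ be the mean of
$(-1)^{\eta\cdot\theta}(h\delta_{\lambda,\theta})(\lambda,\eta)$ over all
$\lambda,\eta$ and over $\theta\in I_G(\lambda)$, where
$\delta_{\lambda,\theta}$ is a coordinate vector. For an arc $e$, the label is
one point $\theta(\lambda)$. Testing $h$ on the unit vectors
$\sum_\lambda\pm\delta_{\lambda,\theta(\lambda)}$ with random signs shows that
$\|y_e\|\le1$. The other $y_G$ are averages of these, and the hypotheses of
Lemma~\ref{lem:dia}(iii) hold. So $\rl\ge K/2$.

\emph{Unrestricted routing.} Fix $\xi$ and put
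$r_G=\E_\lambda\|\xi(\lambda,\cdot)1_{I_G(\lambda)}\|_{\ell_2}\le1$. By
Parseval's identity, $\|z_v\xi\|_1\le r_G$ for both branches $v$ of $G$. Define
$s_G=0$ for arcs, and otherwise
\[
s_G=r_G+\tfrac12\sum_{v\text{ branch of }G}\max\{s_{G'_v},s_{G''_v}\}.
\]
Descend from $G$ by choosing a uniform branch and then a copy that attains the
maximum. Then $s_G$ is the expected sum of $r$ along the descent. Two
independent descents have the same label after $l$ steps with probability at
most $(3/4)^l$, over $\lambda$ as well. Indeed, each position at which their
branch bits differ prescribes one bit of $\lambda$. By Cauchy--Schwarz, step
$l$ contributes at most $(3/4)^{l/2}$. Hence $s_G<8$.

We claim that with capacities $9$, a copy $G$ of $G_k$ can serve the demands of
all branches inside it, together with any flow between its terminals of norm at
most $2^k(9-s_G)$. This is clear for $k=0$. For $k\ge1$, split the through flow
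into proportional parts $F_v$ of norm at most
$2^{k-1}(9-r_G-\max\{s_{G'_v},s_{G''_v}\})$. Send $F_v\pm2^{k-1}z_v\xi$ through
the two copies of branch $v$, and use induction. Thus $\rho\le9$.
\end{proof}

This ellipsoid is degenerate. A slight thickening changes $\rho$ by little and
cannot decrease $\rl$.

\begin{theorem}[gap theorem]\label{th:gap}
Let $Y$ be a Banach space. If $Y$ has an equivalent uniformly convex norm, then
$\Gamma_Y(n)=O((\log n)^{1-\alpha})$ for some $\alpha>0$. Otherwise
$\Gamma_Y(n)=\Theta(\log n)$.
\end{theorem}

\begin{proof}
By Theorems~\ref{th:int} and~\ref{th:uc}, it remains to prove the lower bound
when $Y^*$ is not superreflexive.

If $Y^*$ has no Rademacher type greater than $1$, it contains every $\ell_1^m$
with distortion $2$; see~\cite{Pis}. Then $B\U$ is within a factor $2$ of an
admissible demand set. On $G_K$ we have $\rl(B\U)\ge K/18$,
by~\eqref{eq:box} and Theorem~\ref{th:multi}. This settles the case.

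Suppose that $Y^*$ has type $s>1$. We use a theorem of Brunel and
Sucheston~\cite{BS} (see also~\cite{OR}). There is a norm on finitely supported
sequences, finitely representable in $Y^*$, which is unchanged by inserting
zeros and does not increase when two adjacent entries are replaced by their
sum. It has type $s$, and it is enough to construct the $z_v$ in this norm.

Let $g=(g^1,\dots,g^M)$ be functions on $[0,1)$ that are constant on dyadic
intervals of length $2^{-K}$. Let $\|g\|$ be the norm of the concatenation of
their jump sequences, including the jumps from and to zero at the two ends. For
$t\in\R^M$, let $|t|$ be the norm of $(t_1,-t_1,\dots,t_M,-t_M)$, and put
$\varphi_M=|(1,\dots,1)|$. Merging entries and inserting zeros show that:
\begin{enumerate}
\item[(a)] replacing a component of $g$ by zero does not increase $\|g\|$;
\item[(b)] $|(g^b(\theta_b))_b|\le\|g\|$ for all points $\theta_1,\dots,\theta_M$;
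\item[(c)] a tuple of indicators of intervals has norm $\varphi_M$.
\end{enumerate}
Moreover $\varphi_M\to\infty$. Otherwise (a) would give uniform copies of
$\ell_\infty^M$, contradicting type $s$.

Label $G_K$ with $[0,1)$. For each copy $G$, let each of its branches assign
the two halves of the label of $G$ to its two copies, in an independent random
order. Repeat this $M$ times independently to get intervals $I_G^b$, and put
\[
z_v=\varphi_M^{-1}\big(1_{I^b_{G'_v}}-1_{I^b_{G''_v}}\big)_{b\le M},
\qquad\text{so that }\|z_v\|\le2.
\]
Let $(\beta_b)$ be a norming functional of $(1,\dots,1)$ for $|\cdot|$. Let
$y_G(g)$ be the sum over $b$ of $\beta_b$ times the mean of $g^b$ on $I_G^b$.
By (b), $\|y_G\|\le1$. So Lemma~\ref{lem:dia}(iii) gives $\rl\ge K/2$ for every
outcome.

Fix an indicator $\phi$ that cuts $\kappa\ge1$ arcs, and let $F=\|a(\phi)\|$.
Given the choices at greater heights, the $z_v$ of a fixed height are
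independent and symmetric. Type $s$ and Lemma~\ref{lem:dia}(i) give
$\E F\le C\kappa$.

Let $F_b$ be the same norm with the $b$th component replaced by zero. Then
$0\le F-F_b\le C_K/\varphi_M$, where $C_K$ does not depend on $M$. Applying a
norming functional of $a(\phi)$ shows that $\sum_b(F-F_b)\le F$. The
Efron--Stein inequality gives
\[
\Var F\le\sum_b\E(F-F_b)^2\le C_K\E F/\varphi_M\to0\qquad(M\to\infty).
\]
There are finitely many cuts. For large $M$, some outcome therefore has
$F\le(C+1)\kappa$ for all of them. Then $\rho\le C+1$.
\end{proof}

\section{Arbitrary polytopic constraints}\label{sec:dir}

We return to one product, with arbitrary bounds $u^-\le u^+$ and
$\W=\{w:w^TR_ww\le1\}$, where $R_w\succ0$. Put $A=R_w^{-1/2}$ and let $H_e$ be
the $e$th row of $H$. An affine policy serves $\W$ exactly when
\begin{equation}\label{eq:lmi}
Bu^0=0,\qquad BH=I,\qquad
|H_eA|\le\min\{u_e^+-u_e^0,\;u_e^0-u_e^-\}\quad\text{for all }e.
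\end{equation}
These are LMIs in $(u^0,H)$.

\begin{theorem}\label{th:dir}
There is an absolute constant $C$ such that, if $\W\subset B\U$, some affine
policy serves $\W/(C\sqrt n)$. The order $\sqrt n$ is optimal.
\end{theorem}

\begin{proof}
Identify $E$ and $E^*$ with Euclidean $\R^n$, so that $a(\phi)=A\phi$ when
$\phi(0)=0$. Let
\[
\mathcal R=\{r\ge0:u^0\pm r\in\U\text{ for some }u^0\in\ker B\}.
\]
This set is compact and convex. Suppose that no affine policy serves
$\W/\gamma$. Then $\gamma\mathcal R$ misses the closed convex set of vectors
that dominate $(|h_e|)_e$ for some linear flow $h$. Separation and duality give
lengths $\ell\ge0$ and a map $f:V\to\R^n$, with $f(0)=0$ and
$|\nabla_ef|\le\ell_e$, such that
\begin{equation}\label{eq:sep}
\ip af>\gamma\mu,\qquad \mu=\max_{r\in\mathcal R}\ell^Tr.
\end{equation}
For $w\in\W$ take $u,u'\in\U$ with $Bu=w=-Bu'$. The vector with entries
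$|u_e-u'_e|/2$ lies in $\mathcal R$, and $w=B(u-u')/2$. Hence
\begin{equation}\label{eq:lip}
|a(\phi)|\le\mu\quad\text{whenever }|\nabla_e\phi|\le\ell_e\text{ for all }e.
\end{equation}

Let $F$ have rows $f(1),\dots,f(n)$, and let $s_1\ge\dots\ge s_n$ be the
singular values of $AF$. Then $\ip af={\rm tr}(AF)\le\sum_ks_k$, and
$s_1\le\mu$ by~\eqref{eq:lip}. We claim that
\begin{equation}\label{eq:sk}
s_k\le C\mu\sqrt{\ln(2n/k)/k}.
\end{equation}
Summing gives $\ip af\le C\mu\sqrt n$, which contradicts~\eqref{eq:sep} for
$\gamma=C\sqrt n$.

To prove the claim let $k\ge2$, and put $d(v,v')=|f(v)-f(v')|$. As
in~\cite{TZ}, choose a random set $T$ of $\lfloor k/2\rfloor$ nodes. For each
$v$, list the nodes by increasing distance from $v$, up to and including the
first one in $T$. For some $T$ the lists have total length at most $Cn^2/k$.
There is a subspace of dimension at least $k/2$ on which $|AFg|\ge s_k|g|$ and
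$\ip g{f(v)}=0$ for all $v\in T$.

We use the following consequence of the volume estimate of Carl--Pajor and
Gluskin~\cite{CP,Gl}. Given $M$ vectors of length at most $1$ in $\R^D$, some
unit vector has inner product at most $C\sqrt{\ln(2+M/D)/D}$ in absolute value
with each of them. So our subspace contains a unit vector $g$ such that
$\phi=\ip gf$ satisfies
\[
|\phi(v)-\phi(v')|\le\delta\,d(v,v'),\qquad\delta=C\sqrt{\ln(2n/k)/k},
\]
whenever $v'$ is in the list of $v$. If neither of $v,v'$ is in the list of the
other, both are within distance $d(v,v')$ of $T$, where $\phi$ vanishes. So the
inequality holds for all pairs with $2\delta$ in place of $\delta$.
Now~\eqref{eq:lip} gives $s_k\le|AFg|\le2\delta\mu$, which is~\eqref{eq:sk}.

Optimality is shown by the following example.
\end{proof}

\begin{example}
Take $n-2$ retailers, a supply depot and a return depot. Each depot is joined
to the exterior by an arc with bounds $\pm\sqrt n$. Each retailer has an arc
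from the supply depot and an arc to the return depot, both with bounds $[0,1]$.
The unit ball $\W$ lies in $B\U$, because $\|w\|_1\le\sqrt n$ on it.

Suppose that an affine policy serves $\W/\gamma$. The supply of a retailer is
at least $1/\gamma$ when the only demand is $1/\gamma$ at that retailer, and it
is nonnegative at the opposite demand. So its nominal supply is at least
$1/(2\gamma)$. The nominal supplies add up to at most $\sqrt n$. Hence
$\gamma\ge(n-2)/(2\sqrt n)$.
\end{example}

\begin{remark}
By Lemma~\ref{lem:ctrl}, the test~\eqref{eq:lmi} certifies a linear feedback
that never saturates. If the test fails, then no feedback at all can keep the
levels bounded for the ellipsoid $C\sqrt n\,\W$. With symmetric bounds, the
same holds for $C\sqrt{\ln n}\,\W$. Neither order can be improved.
\end{remark}

\section{Conclusions and future works}\label{sec:c}

On networks with symmetric flow bounds, the worst-case advantage of saturated
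over linear control is governed by uniform convexity of the demand set. It is
either fully logarithmic or smaller by a power of the logarithm. For
ellipsoids, shared capacities restore the full logarithm, and one-way arcs
raise the advantage to $\sqrt n$.

The exponent $\alpha$ in Theorem~\ref{th:uc} is far from the exact value found
for $\ell_p$. It remains open whether $\alpha=1/q$ is possible, for a general
space, when both $Y$ and $Y^*$ have power type $q$. The dependence of the loss
in Theorem~\ref{th:multi} on the number of products is also open.

\end{document}
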